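# Residuals-Based Contextual Distributionally Robust Optimization with Decision-Dependent Uncertainty: A Short Proof of the Statistical Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Yu, and Bayraksan state four guarantees for residuals-based Wasserstein distributionally robust optimization (DRO) with decision-dependent uncertainty: a finite sample certificate, consistency, a rate of convergence, and an exponential bound for the solutions. We derive all four from one chain of inequalities, with the same radius and without weak convergence theory or a duality theorem. The exponential bound no longer needs a Lipschitz condition on the cost. One correction is required: the assumed bound on the prediction error must hold for all decisions simultaneously. If it holds only for each decision separately, as printed, we show that all four guarantees are false. We also prove that, for general costs, a simultaneous bound is necessary up to constants.

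**Key words.** Contextual stochastic programming, decision-dependent uncertainty, distributionally robust optimization, Wasserstein distance

**MSC codes.** 90C15, 90C47

## 1. Introduction

A retailer choosing a price faces a demand that responds both to observed conditions, such as the season, and to the price itself. With covariate $x$, decision $z$, and uncertain parameter $Y$, problems of this kind take the form

$$
\min_{z\in\mathcal Z}\ \mathbb E\,[c(z,Y)\mid X=x,\ Z=z]. \tag{DD-CSP}
$$

The conditional distribution has to be learned from data. Zhu, Yu, and Bayraksan [16] regress $Y$ on $(X,Z)$, add the training residuals to the prediction, and hedge against a Wasserstein ball around the resulting scenarios. They call this model ER-D³RO.

Their main result is its statistical validity, stated in four parts [16, Theorems 3.3, 3.9, 3.10, and 3.13]. This paper gives a short proof of all four, after a necessary correction to the regression hypothesis. Their decomposition algorithm is independent of these results and is not treated here.

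### 1.1. Related Work

Three groups of results bear on our proof: (i) consistency of Wasserstein DRO, (ii) excess cost bounds at an optimal decision, and (iii) uniformity over decisions.

Mohajerin Esfahani and Kuhn [9] established the certificate and consistency without covariates. Kannan, Bayraksan, and Luedtke [7] extended their analysis to regression residuals, and [16] adapts it to decision dependency. The proof in [16] passes through almost sure convergence of nearly worst-case distributions, the characterization of Wasserstein convergence [14, Theorem 6.9], and accumulation points of solutions. It also invokes Kantorovich–Rubinstein duality and results from [5, 7, 8]. We retain the error decomposition of [7, 16] and need none of these other steps.

It is known that the excess cost of a DRO solution can be controlled at a single optimal decision; see Zeng and Lam [15] and Nietert, Goldfeld, and Shafiee [10]. The latter use the Wasserstein regularizer (see also [5]), as we do. The closest argument under decision dependency is that of Qu, Jia, and You [11, Theorem 2]. They obtain the Lipschitz case of our chain (3.4) for an interpolation-based model with compact support. The envelope in Lemma 3.7 is the classical one from Wasserstein duality [2, 6], and its use to approximate the cost follows [9, Lemma A.1]. The compactness step in Lemma 3.8 is also standard; see [8].

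Fang et al. [3, Remark 2] observe, for a different ambiguity set, that coverage at each fixed decision need not hold at a decision chosen from the data. This is a form of the optimizer's curse [12]. Coverage is simultaneous in [11], and Sun and Yu [13] assume uniformly consistent regression for the sample average counterpart of ER-D³RO. We know of no earlier counterexample to the statements in [16].

### 1.2. Contributions

First, we reduce consistency and the exponential solution guarantee to one nonasymptotic statement, Lemma 3.8: every accuracy $\eta$ has a deterministic threshold radius below which the model is $\eta$-accurate with probability $1-\alpha$. The two theorems, proved separately in [16], then correspond to two choices of $\alpha$. The certificate itself is obtained much as in [16], so the savings lie in the other three theorems. The tools are the triangle, Minkowski, and Hölder inequalities, dominated convergence, and compactness.

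Second, the shorter argument gives more. The risk levels need not be summable. The solution guarantee holds without Lipschitz continuity or smoothness of the cost, and without the factor 2 of [16].

Third, we identify the regression hypothesis that these theorems require. Under the literal, decision-by-decision reading of [16, Assumptions 3.1 and 3.11], they are false (Proposition 4.1). We prove them with the supremum over decisions inside the probability. Conversely, the first three guarantees, applied to affine costs, already imply bounds of this kind (Proposition 4.2).

## 2. Problem Formulation

### 2.1. Preliminaries and Setting

Let $Y=f^*(X,Z)+\epsilon\in\mathbb R^{d_y}$, where $\epsilon$ has mean zero and law $P_\epsilon$ and is independent of $(X,Z)$. We fix a covariate $x$ and mostly omit it from the notation. If the assumptions hold for almost every $x$, so do the conclusions.

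The feasible set $\mathcal Z\subset\mathbb R^{d_z}$ is nonempty and compact. For each $z\in\mathcal Z$, the law $P(z)$ of $f^*(x,z)+\epsilon$ is concentrated on a fixed closed convex set $\mathcal Y$. Problem (DD-CSP) reads

$$
v^*:=\min_{z\in\mathcal Z}g(z),\qquad g(z):=\mathbb E_{Y\sim P(z)}[c(z,Y)].
$$

We assume throughout the well-posedness conditions of [16, Section 2.1]: the cost is integrable and $g$ is lower semicontinuous. The set $S^*$ of minimizers is then nonempty.

From data $\{(x^k,z^k,y^k)\}_{k=1}^n$, not necessarily independent, we fit an estimate $\hat f_n$. Define

$$
\epsilon^k:=y^k-f^*(x^k,z^k),\qquad
\hat\epsilon_n^k:=y^k-\hat f_n(x^k,z^k),\qquad
e_n(z):=\hat f_n(x,z)-f^*(x,z).
$$

*Notation.* The norm $\|\cdot\|$ is Euclidean, and $\mathcal P(\mathcal Y)$ is the set of probability distributions on $\mathcal Y$. For a fixed $p\in[1,\infty)$, the Wasserstein distance $d_{W,p}(Q,Q')$ is the infimum of $(\mathbb E\|U-V\|^p)^{1/p}$ over couplings $U\sim Q$, $V\sim Q'$. It satisfies the triangle inequality [14, Chapter 6]. As in [7], all functions of the data are assumed measurable. We use the convention $\infty-\infty=\infty$ in expectations.

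### 2.2. Formulation

The nominal distribution at $z$ is

$$
\hat P_n(z):=\frac1n\sum_{k=1}^n\delta_{\operatorname{proj}_{\mathcal Y}(\hat f_n(x,z)+\hat\epsilon_n^k)}.
$$

For a radius $\xi$, the model is

$$
\hat v_n:=\min_{z\in\mathcal Z}\hat g_n(z),\qquad
\hat g_n(z):=\sup\bigl\{\mathbb E_Q[c(z,Y)]:Q\in\mathcal P(\mathcal Y),\ d_{W,p}(Q,\hat P_n(z))\le\xi\bigr\}.
$$

Following [16], we take $\hat g_n$ to be finite and lower semicontinuous, and let $\hat z_n$ be any minimizer. The data enter the proofs only through the prediction, estimation, and sampling errors

$$
A_n:=\sup_{z\in\mathcal Z}\|e_n(z)\|,\qquad
B_n:=\Bigl(\frac1n\sum_{k=1}^n\|\hat\epsilon_n^k-\epsilon^k\|^p\Bigr)^{1/p},\qquad
C_n:=d_{W,p}\Bigl(\frac1n\sum_{k=1}^n\delta_{\epsilon^k},P_\epsilon\Bigr).
$$

Note that $\hat\epsilon_n^k-\epsilon^k=f^*(x^k,z^k)-\hat f_n(x^k,z^k)$.

## 3. Theoretical Guarantees

Assumptions and theorems in this section carry the numbers of their counterparts in [16].

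### 3.1. Finite Sample Certificate Guarantee

Two assumptions control the three errors.

**Assumption 3.1.** For each $n$ and $\alpha\in(0,1)$, there are constants $a_n(\alpha),b_n(\alpha)\ge0$ with

$$
\mathbb P\{A_n>a_n(\alpha)\}\le\alpha,\qquad \mathbb P\{B_n>b_n(\alpha)\}\le\alpha.
$$

These constants are written $\kappa_{p,n}(\alpha,x)$ and $\kappa_{p,n}(\alpha)$ in [16]. There the first bound is printed with $\|e_n(z)\|$ in place of $A_n$, with a constant independent of $z$. We call that the *pointwise version*.

For correctly specified linear regression, including ordinary least squares and Lasso, the two versions differ only in constants. Write $e_n(z)=\Delta_n\varphi(z)$, where $\Delta_n$ is the coefficient error and $\varphi$ is a fixed bounded feature map. Choose a basis $\varphi(z_1),\dots,\varphi(z_m)$ of the span of $\varphi(\mathcal Z)$. Coordinates in this basis are bounded on $\varphi(\mathcal Z)$, so $A_n\le\Lambda\max_j\|e_n(z_j)\|$ for a deterministic $\Lambda$. A pointwise constant $a_n(\alpha)$ thus yields the uniform constant $\Lambda a_n(\alpha/m)$. A constant obtained by bounding $\|\Delta_n\|\sup_z\|\varphi(z)\|$ needs no change at all.

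**Assumption 3.2.** There are $c_1\ge1$ and $c_2,c_3>0$ such that $\mathbb P\{C_n\ge\kappa\}\le c_1\exp(-c_2n\kappa^{c_3})$ for all $n$ and $\kappa>0$.

This is the concentration assumption of [16], since translating both distributions by $f^*(x,z)$ preserves their distance. The ranges of the constants ensure that the radius of [16],

$$
\xi_n(\alpha):=a_n(\alpha/4)+b_n(\alpha/4)+\Bigl(\frac{\log(2c_1/\alpha)}{c_2n}\Bigr)^{1/c_3}, \tag{3.1}
$$

is well defined. A union bound with failure probabilities $\alpha/4$, $\alpha/4$, and $\alpha/2$ gives

$$
\mathbb P\{A_n+B_n+C_n\le\xi_n(\alpha)\}\ge1-\alpha. \tag{3.2}
$$

Fix $z^*\in S^*$ and put $h:=c(z^*,\cdot)$ and $P:=P(z^*)$, so that $\mathbb E_P[h]=v^*$. The Wasserstein regularizer at $z^*$ is

$$
R(r):=\sup\{\mathbb E_Q[h]-v^*:Q\in\mathcal P(\mathcal Y),\ d_{W,p}(Q,P)\le r\}\in[0,\infty]. \tag{3.3}
$$

It is nondecreasing in $r$ and depends on neither $n$ nor the data.

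**Theorem 3.3 (Finite sample certificate guarantee).** *Let Assumptions 3.1 and 3.2 hold, let $\alpha\in(0,1)$, and use the radius $\xi=\xi_n(\alpha)$. With probability at least $1-\alpha$,*

$$
v^*\le g(\hat z_n)\le\hat v_n\le v^*+R(2\xi). \tag{3.4}
$$

*Proof.* Let $\tilde P_n(z)$ and $P_n^*(z)$ be the empirical distributions of the points $\hat f_n(x,z)+\hat\epsilon_n^k$ and $f^*(x,z)+\epsilon^k$, respectively. Their $k$th atoms differ by $e_n(z)+(\hat\epsilon_n^k-\epsilon^k)$. Projection onto $\mathcal Y$ is 1-Lipschitz and leaves $P(z)$ unchanged. Hence, by the triangle inequality through $P_n^*(z)$ and Minkowski's inequality,

$$
d_{W,p}(\hat P_n(z),P(z))\le d_{W,p}(\tilde P_n(z),P(z))\le\|e_n(z)\|+B_n+C_n. \tag{3.5}
$$

On the event in (3.2), this is at most $\xi$ for every $z$.

The ambiguity set at $\hat z_n$ then contains $P(\hat z_n)$, so $v^*\le g(\hat z_n)\le\hat v_n$. Every member of the ambiguity set at $z^*$ lies within $2\xi$ of $P$, so $\hat v_n\le\hat g_n(z^*)\le v^*+R(2\xi)$. ∎

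The middle inequality of (3.4) is the certificate. The remaining theorems follow by bounding $R$ near zero.

### 3.2. Asymptotic Results

We need the conditions of [16] on $c(z,\cdot)$ only at $z=z^*$, and we relax summability of the risk levels to convergence.

**Assumption 3.4.** The function $h$ is continuous, and $|h(y)|\le M(1+\|y\|^p)$ on $\mathcal Y$ for some $M>0$.

**Assumption 3.5.** Either (a) $h$ is $L_1$-Lipschitz, or (b) $p\ge2$, $\nabla h$ is $L_2$-Lipschitz, and $G:=(\mathbb E_P\|\nabla h\|^2)^{1/2}<\infty$.

**Assumption 3.6.** The risk levels $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$ and $\xi_n(\alpha_n)\to0$.

The first lemma below is deterministic. The second turns it into a threshold for the radius.

**Lemma 3.7.** *Under Assumptions 3.2 and 3.4, $R(r)\to0$ as $r\downarrow0$.*

*Proof.* Assumption 3.2 places $P_\epsilon$ at finite distance from a finitely supported distribution, so $P$ has a finite $p$th moment. Put $\lambda_0:=2^{p-1}M$ and $m(y):=M+\lambda_0\|y\|^p$. Then $m$ is $P$-integrable, and $h(u)\le m(y)+\lambda_0\|u-y\|^p$ for $u,y\in\mathcal Y$. For $\lambda\ge\lambda_0$, define

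$$
h_\lambda(y):=\sup_{u\in\mathcal Y}\{h(u)-\lambda\|u-y\|^p\}.
$$

This function is lower semicontinuous, hence measurable, and $-m\le h\le h_\lambda\le m$.

For any $\delta>0$, the points with $\|u-y\|>\delta$ contribute at most $m(y)-(\lambda-\lambda_0)\delta^p$ to the supremum, and this tends to $-\infty$ as $\lambda\to\infty$. Continuity of $h$ therefore gives $h_\lambda\to h$ pointwise. By dominated convergence, $\mathbb E_P[h_\lambda]\to v^*$.

Integrating $h(u)\le h_\lambda(y)+\lambda\|u-y\|^p$ against couplings of $Q$ and $P$ yields

$$
0\le R(r)\le\mathbb E_P[h_\lambda]-v^*+\lambda r^p.
$$

Let $r\downarrow0$ and then $\lambda\to\infty$. ∎

**Lemma 3.8.** *Let Assumptions 3.1, 3.2, and 3.4 hold. For every $\eta>0$ there is $r_\eta>0$ such that, for all $n$ and $\alpha$ with $\xi_n(\alpha)\le r_\eta$, the model with radius $\xi_n(\alpha)$ satisfies*

$$
\mathbb P\bigl\{v^*\le g(\hat z_n)\le\hat v_n<v^*+\eta\ \text{ and }\ \operatorname{dist}(\hat z_n,S^*)<\eta\bigr\}\ge1-\alpha.
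$$

*Proof.* The set $\mathcal Z_\eta:=\{z\in\mathcal Z:\operatorname{dist}(z,S^*)\ge\eta\}$ is compact and contains no minimizer of $g$. Since $g$ is lower semicontinuous, there is $\gamma\in(0,\eta]$ with $g\ge v^*+\gamma$ on $\mathcal Z_\eta$. By Lemma 3.7, choose $r_\eta>0$ with $R(2r_\eta)<\gamma$. Then (3.4) gives $v^*\le g(\hat z_n)\le\hat v_n<v^*+\gamma$, which also forces $\hat z_n\notin\mathcal Z_\eta$. ∎

**Theorem 3.9 (Consistency and asymptotic optimality).** *Under Assumptions 3.1, 3.2, 3.4, and 3.6, the model with radius $\xi_n(\alpha_n)$ satisfies*

$$
\hat v_n\xrightarrow{P}v^*,\qquad \operatorname{dist}(\hat z_n,S^*)\xrightarrow{P}0,\qquad g(\hat z_n)\xrightarrow{P}v^*.
$$

*Proof.* Fix $\eta>0$. For large $n$ we have $\xi_n(\alpha_n)\le r_\eta$. By Lemma 3.8, all three errors are then below $\eta$ with probability at least $1-\alpha_n\to1$. ∎

If $\sum_n\alpha_n<\infty$, as in [16], the Borel–Cantelli lemma makes the three limits almost sure.

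**Theorem 3.10 (Rate of convergence).** *Under Assumptions 3.1, 3.2, 3.5, and 3.6, the model with radius $\xi_n(\alpha_n)$ satisfies*

$$
|\hat v_n-v^*|=O_p(\xi_n(\alpha_n)),\qquad |g(\hat z_n)-v^*|=O_p(\xi_n(\alpha_n)).
$$

*Proof.* In case (a), $h(u)-h(y)\le L_1\|u-y\|$. In case (b), Taylor's formula on the segment $[y,u]\subseteq\mathcal Y$ gives

$$
h(u)-h(y)\le\|\nabla h(y)\|\,\|u-y\|+\tfrac12L_2\|u-y\|^2.
$$

Integrate against couplings of $Q$ and $P$ and apply Hölder's inequality. This gives $R(r)\le L_1r$ in case (a) and $R(r)\le Gr+\frac12L_2r^2$ in case (b). By (3.4), both errors are at most $R(2\xi_n(\alpha_n))=O(\xi_n(\alpha_n))$ with probability at least $1-\alpha_n\to1$. ∎

### 3.3. Finite Sample Solution Guarantee

The last guarantee is Lemma 3.8 with an exponentially small risk level. It requires exponential tails for the regression errors.

**Assumption 3.11.** For each $\kappa>0$ there are $K(\kappa),\beta(\kappa)>0$ such that, for all $n$, both $\mathbb P\{A_n>\kappa\}$ and $\mathbb P\{B_n>\kappa\}$ are at most $K(\kappa)e^{-n\beta(\kappa)}$.

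The pointwise version in [16] again has $\|e_n(z)\|$ in place of $A_n$. Using one pair of constants for both errors loses no generality.

*Remark 3.12.* Under Assumption 3.11, the constants in the radius are understood to reflect these tails:

$$
a_n(\alpha),\,b_n(\alpha)\le\kappa\quad\text{whenever}\quad K(\kappa)e^{-n\beta(\kappa)}\le\alpha<1. \tag{3.6}
$$

The smallest constants allowed by Assumption 3.1 have this property. The same convention is used implicitly in the proof of [16, Proposition 3.12].

**Theorem 3.13 (Finite sample solution guarantee).** *Let Assumptions 3.1, 3.2, 3.4, and 3.11 hold, with convention (3.6). For every $\eta>0$ there are $\Omega,\omega>0$ such that, whenever $\alpha:=\Omega e^{-n\omega}<1$, the model with radius $\xi_n(\alpha)$ satisfies*

$$
\mathbb P\{\operatorname{dist}(\hat z_n,S^*)\ge\eta\}\le\Omega e^{-n\omega}.
$$

*Proof.* Set

$$
\kappa:=r_\eta/3,\qquad \Omega:=\max\{4K(\kappa),2c_1\},\qquad \omega:=\min\{\beta(\kappa),c_2\kappa^{c_3}\}.
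$$

Then $\alpha/4\ge K(\kappa)e^{-n\beta(\kappa)}$ and $\log(2c_1/\alpha)\le c_2n\kappa^{c_3}$. Each of the three terms of (3.1) is therefore at most $\kappa$. Thus $\xi_n(\alpha)\le r_\eta$, and Lemma 3.8 applies. ∎

When $\Omega e^{-n\omega}\ge1$, the bound holds trivially for any radius. This completes the proof of the four guarantees.

## 4. Necessity of a Uniform Prediction Bound

This section justifies the correction to the regression hypothesis and is not needed for Section 3. The proof of [16, Theorem 3.3] establishes coverage at each fixed $z$, whereas the certificate uses it at the random point $\hat z_n$. We show that no other argument can close this gap.

Both results below use affine costs. Let $\mathcal Y=\mathbb R^{d_y}$ and $c(z,y)=\phi(z)+u^\top(y-f^*(x,z))$ with $\|u\|=1$. Put $\bar\epsilon_n:=\frac1n\sum_k\hat\epsilon_n^k$. Then

$$
g(z)=\phi(z),\qquad
\hat g_n(z)=\phi(z)+u^\top(e_n(z)+\bar\epsilon_n)+\xi,\qquad
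\|\bar\epsilon_n\|\le B_n+C_n. \tag{4.1}
$$

Indeed, $\epsilon$ has mean zero, the means of two distributions differ by at most their Wasserstein distance, and translating $\hat P_n(z)$ by $\xi u$ attains the supremum.

### 4.1. A Counterexample

**Proposition 4.1.** *There is an instance with i.i.d. data that satisfies the pointwise versions of Assumptions 3.1 and 3.11 at every $z$, convention (3.6), and all other assumptions of [16, Section 3], but none of the four guarantees.*

*Proof.* Take $p=1$, a constant covariate, $\mathcal Z=[0,1]$, $\mathcal Y=\mathbb R$, $f^*=0$, and $c(z,y)=z+y$. Let the $z^k$ be uniform on $[0,1]$ and the $\epsilon^k$ standard normal, all independent. The estimate has a narrow dip at the first training decision $z^1$:

$$
\hat f_n(x,z):=-2\max\{0,\ 1-e^n|z-z^1|\}.
$$

*The assumptions hold.* The cost is jointly continuous, 1-Lipschitz in $y$, and at most $1+|y|$ in absolute value. By [4, Theorem 2], i.i.d. real errors with $\mathbb E\exp(t\epsilon^2)<\infty$ for some $t>0$ satisfy Assumption 3.2 for $p=1$ with $c_3=2$. This covers normal errors.

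Both $|e_n(z)|$ and $B_n$ are at most 2. Moreover, $B_n>2/n$ requires another training decision to fall in the dip. Hence, for every $z$,

$$
\mathbb P\{e_n(z)\ne0\}\le2e^{-n},\qquad \mathbb P\{B_n>2/n\}\le2ne^{-n}.
$$

The pointwise Assumption 3.1 therefore holds with $a_n(\alpha)=b_n(\alpha)=2/n$ for $\alpha\ge2ne^{-n}$, and with the value 2 otherwise.

The pointwise Assumption 3.11 and (3.6) hold with $K(\kappa)=2e^{1/\kappa}$ and $\beta(\kappa)=1/2$. To see this, note that $K(\kappa)e^{-n/2}\ge2ne^{-n}$ always, and that $K(\kappa)e^{-n/2}<1$ implies $2/n<\kappa$. Finally, the radius tends to zero both for fixed $\alpha$ and for the summable sequence $\alpha_n=(n+1)^{-2}$.

*The conclusions fail.* Here $g(z)=z$, $v^*=0$, and $S^*=\{0\}$. By (4.1),

$$
\hat g_n(z)=\min\{z,\ z-2+2e^n|z-z^1|\}+\bar\epsilon_n+\xi.
$$

For every $n$ and every radius, the unique minimizer is $\hat z_n=z^1$, and $\hat v_n=z^1-2+\bar\epsilon_n+\xi$. For fixed $\alpha$, we get $g(\hat z_n)-\hat v_n\to2$ in probability, so the certificate holds with probability tending to zero. Also,

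$$
g(\hat z_n)-v^*=\operatorname{dist}(\hat z_n,S^*)=z^1,
$$

which is at least $1/2$ with probability $1/2$ for every $n$. This contradicts consistency, the rate, and the solution guarantee. ∎

### 4.2. A Converse

Any hypothesis on the regression that yields the guarantees for all admissible costs must control $A_n$, in the following sense.

**Proposition 4.2.** *Let $\mathcal Y=\mathbb R^{d_y}$, and let $f^*(x,\cdot)$ and $\hat f_n(x,\cdot)$ be continuous. Suppose Assumption 3.2 and the bound on $B_n$ in Assumption 3.1 hold, and define the radius by (3.1) with arbitrary $a_n\ge0$. Consider the $2d_y$ costs $c(z,y)=\pm(y_j-f_j^*(x,z))$, each of which satisfies Assumptions 3.4 and 3.5(a).*

*(i) If the certificate holds with probability at least $1-\alpha$ for each of these costs, then*

$$
\mathbb P\bigl\{A_n>(1+\sqrt{d_y})\,\xi_n(\alpha)\bigr\}\le(2d_y+1)\alpha.
$$

*(ii) Under Assumption 3.6, consistency of $\hat v_n$ for each of these costs implies $A_n\xrightarrow{P}0$, and the rate of Theorem 3.10 implies $A_n=O_p(\xi_n(\alpha_n))$.*

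*Proof.* For these costs, $g\equiv0$. Let $V_n$ be the smallest of their $2d_y$ robust optimal values. By (4.1), $V_n=\xi-\sup_z\|e_n(z)+\bar\epsilon_n\|_\infty$, and so

$$
A_n\le\sqrt{d_y}\,(\xi-V_n)+B_n+C_n.
$$

For $\xi=\xi_n(\alpha)$, we have $B_n+C_n\le\xi$ with probability at least $1-\alpha$. In (i), $V_n\ge0$ with probability at least $1-2d_y\alpha$. In (ii), $V_n\xrightarrow{P}0$ or $V_n=O_p(\xi_n(\alpha_n))$, respectively. Substitution proves each claim. ∎

## 5. Conclusion and Future Work

The statistical guarantees of ER-D³RO follow from the chain (3.4) and the behavior of one deterministic function near zero. Its continuity gives consistency and the exponential solution guarantee, and its linear growth gives the rate. Decision dependency adds one requirement, a prediction bound that is uniform over decisions, and the guarantees fail without it. It would be useful to know for which restricted classes of costs it suffices to have a sharp bound near $S^*$ and a coarse bound elsewhere, since this could justify smaller radii.
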